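# The Optimal Latency of Edge Learning with Limited Storage

Claude

*Autonomous unpublished manuscript*

**Abstract.** A device uploads $N$ training samples, in packets with a fixed overhead, to an edge node that can keep only some of them. We determine, up to constant factors, the least time needed to minimize a smooth and strongly convex training loss in high dimension. The lower bound has no oracle or span assumption. The edge node may request samples adaptively, process half of the data set jointly with unlimited computation, and keep a working memory exponential in the model dimension. Even so, it cannot improve on variance-reduced stochastic gradient methods, which need about $\sqrt{N\kappa}\log(1/\epsilon)$ transmissions for condition number $\kappa\ge N$. For linear models in dimension $d$, we also allow arbitrary coded storage of the data. With $S$ bits of storage, parity learning from about $d$ samples and high-precision least squares both require $\Omega(d\log^2(d^2/S))$ transmissions.

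## I. Introduction

In edge learning, a model is often trained at a node that receives its data over a slow link. Skatchkovsky and Simeone [1] studied this setting under a deadline. They pipelined transmission with Stochastic Gradient Descent (SGD) and chose the packet size by optimizing an upper bound on the training loss. Their edge node keeps everything it receives, and they left partial storage as an open direction. With partial storage, samples may have to be sent many times, and the basic question is how short the deadline can be.

Existing lower bounds restrict the learner in ways that an edge node need not respect. The bounds for finite sums [2]–[5] assume access through gradient or proximal oracles, whereas an edge node receives the samples themselves. The multi-round bounds for distributed optimization in [6], [7] assume that iterates stay in certain linear spans, and [6] asks whether such assumptions can be removed. Memory lower bounds for learning concern a single pass [8]–[10], or several passes in a fixed order [11], [12]. Sharan, Sidford and Valiant [9] ask whether any gap remains, for regression or for parities, when examples can be downloaded again at will.

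In this work, we allow arbitrary computation and adaptive retransmission. Our main result gives the optimal latency for smooth and strongly convex losses in terms of the data set size, condition number, accuracy, buffer size and overhead. A second result gives a gap of the kind sought in [9], by a factor of $\log^2 d$.

Sec. II describes the model and Sec. III lists the assumptions. Sec. IV presents the main result, Sec. V treats linear models, and Sec. VI discusses what remains open. Proofs are in the appendices.

## II. System model

The device holds samples $x_1,\dots,x_N$ and transmits them on request. The goal is to minimize
$$\mathcal L(w)=\frac1N\sum_{i=1}^N\ell(w,x_i),\qquad w\in\mathbb R^d .$$
As in [1], sending one sample takes one unit of time. A packet of $n_c\ge1$ samples takes $n_c+n_o$ units, where $n_o$ is the overhead.

The edge node has a *buffer* for $b$ raw samples, including the incoming packet, and a *working memory* of $S$ bits. In each block, it does the following:

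1. It chooses which samples to evict and which to request.
2. It receives the requested samples in one packet.
3. It overwrites the working memory.

Each decision may be any function of the block index, the working memory, the full contents of the buffer, and a random string independent of the data. The same holds for the decision to stop and for the final output $\hat w$. Packet sizes may vary. Requests, computation and randomness are free.

The *latency* $T$ is the worst-case total duration of the packets. A protocol is *$\epsilon$-accurate* if, for every admissible data set, $\mathcal L(\hat w)-\min\mathcal L\le\epsilon$ with probability at least $2/3$. The protocol may depend on the function $\ell$.

## III. Technical assumptions

We use the usual finite-sum assumptions, in normalized units.

- **(A1)** For every $x$, the function $\ell(\cdot,x)$ is $1$-strongly convex and $\kappa$-smooth.
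- **(A2)** Admissible data sets satisfy $\mathcal L(0)-\min\mathcal L\le1$.
- **(A3)** For every $x$, we have $\|\nabla\ell(0,x)\|\le N+\kappa$.

Assumption (A3) only serves to let an algorithm store its iterates with finitely many bits. Define
$$\theta=\frac{\sqrt{1+(\kappa-1)/N}-1}{\sqrt{1+(\kappa-1)/N}+1},\qquad \Lambda=1+\frac{\ln(1/\epsilon)}{\ln(1/\theta)}. \tag{1}$$
The rate $\theta$ also appears in the oracle bound of [2]. For $\kappa\geq2$, the quantity $\ln(1/\theta)$ has order $\sqrt{N/\kappa}$ if $\kappa\ge N$, and order $\ln(1+N/\kappa)$ otherwise.

## IV. Latency analysis

**Theorem 1.** There are absolute constants $c,C,\epsilon_0>0$ with the following property. Let $N\ge4$, $\kappa\ge2$, $0<\epsilon\le\epsilon_0$, $1\le b\le N/2$ and $n_o\ge0$. Put $P=(N\kappa\ln(1/\epsilon))^C$.

(a) If $d\ge P\ln(S+2)$, there is a loss satisfying (A1)–(A3) for which every $\epsilon$-accurate protocol has
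$$T\ \ge\ c\,\Big(1+\frac{n_o}{b}\Big)N\Lambda .$$

(b) If $S\ge Pd\ln(d+1)$, then for every loss satisfying (A1)–(A3) there is an $\epsilon$-accurate protocol with
$$T\ \le\ C\,\Big(1+\frac{n_o}{b}\Big)N\Lambda .$$
It uses a nonadaptive schedule and $O(1)$ gradient evaluations per received sample.

*Proof:* See Appendix A.

For large $d$, the two bounds match for every working memory between $\tilde O(d)$ and $e^{d/P}-2$ bits. The proof bounds the number of transmitted samples, so it also covers a fixed payload size. Substituting (1) gives the following.

**Corollary 1.** Under the conditions of both parts of Theorem 1, let $\kappa\ge N$ and let all packets carry $n_c\le b$ samples. The optimal worst-case latency is
$$\Theta\Big(\big(1+n_o/n_c\big)\sqrt{N\kappa}\,\ln(1/\epsilon)\Big).$$

Three consequences follow. First, a payload of order $\min\{b,1+n_o\}$ is optimal up to a constant. A buffer of up to $N/2$ samples improves the order of the latency only by amortizing the overhead.

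Second, there is a large gap between partial and full storage. With $b=N$, latency $N+n_o$ suffices. With $b=N/2$, the data set must be sent $\Theta(\sqrt{\kappa/N}\ln(1/\epsilon))$ times over, however the buffer is managed.

Third, the result applies to federated learning. Regard each sample as a client and each packet as a cohort whose members may pool their raw data. Theorem 1 then gives the optimal number of cohorts, with no assumption on local computation.

The main difficulty is that successive buffers overlap. An edge node can store a checksum of the samples it sees now and decode it later with the help of other samples. It is therefore not enough to show that the working memory alone says little about the solution.

We instead bound an exponential moment of the number of successes among many algorithms that share the same data. The copying step comes from Viola and Wigderson's lower bound for pointer jumping [13], where the players' views are fixed. Our extension allows adaptive views and loses only a constant number of pointers per constant fraction of a pass. The losses combine Nesterov's chain [14], a random assignment of links to samples as in [4], [7], and exponentially many almost orthogonal vectors as in [15].

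## V. Linear models

The hard samples in Theorem 1 have descriptions longer than the working memory. For linear models, samples are short, and an edge node can store coded combinations of many of them. We now let $S$ count *all* storage, including the buffer, and place no restriction on its use. This is the download model of [9].

**Theorem 2.** There is an absolute constant $c>0$ such that, for large $d$ and $d\log_2 d\le S\le cd^2$, each of the following tasks requires at least
$$c\,d\log^2(d^2/S)$$
sample transmissions.

(a) Recover a uniform $w\in\mathbb F_2^d$ with probability at least $1/100$. The device holds $N\le d+\sqrt d$ samples $(a_i,\langle a_i,w\rangle)$, with independent uniform $a_i$.

(b) Compute the least-squares prediction at a given point of $\{0,1\}^d$ to within $(5d)^{-2d}/3$, with probability at least $2/3$ on every input. The device holds $d$ samples with integer entries of size $O(d)$, whose design matrix has condition number at most $2$.

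*Proof:* See Appendix B.

With unrestricted storage, one transmission of each sample suffices. With $S=d^{2-\delta}$, Theorem 2 requires $\Omega(d\log^2d)$ transmissions. This is the order of the strongest time–space tradeoff that we know of for an explicit decision problem on general branching programs, due to Beame and Vee [16]. Like their work, the proof uses the multiparty method of Babai, Nisan and Szegedy [17]. Its reduction to a univariate function of the rank is in the spirit of the two-party analysis of Sherstov and Storozhenko [18].

## VI. Conclusions

For general smooth and strongly convex losses in high dimension, an edge node that can buffer at most half of the data gains no more than a constant factor from adaptive requests or unlimited computation.

Two limitations remain. Theorem 1 uses losses with exponentially long descriptions, so it does not give the optimal latency for a specific model such as ridge regression. Theorem 2 has no matching upper bound, and its second part requires very high precision. A polynomial gap in that setting would need a new lower bound technique for branching programs.

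## Appendix A: Proof of Theorem 1

### 1. A pointer problem

Consider the tree whose nodes are the strings over $[q]$ of length at most $R$. Each internal node $v$ carries an independent uniform *entry* $(o(v),s(v))\in[N]\times[q]$. This defines a *link* from $v$ to its child $vs(v)$, with *owner* $o(v)$. Following links from the root gives the *path*. Sample $i$ is the list of links with owner $i$.

An *$r$-epoch algorithm* is deterministic and has a state of $S'$ bits. In each epoch it opens $n=\lfloor3N/4\rfloor$ distinct samples, one at a time. Each choice, and the next state, may be any function of the epoch index, the current state and the samples opened so far in that epoch. The output is a function of the final state.

**Lemma 1.** Put $K=(N+1)2^N$, $\eta=1/(100(r+1))$ and $B=S'+1+R\log_2q$. Suppose that $q=k^2$ for an integer $k\ge3BK^{r+1}/\eta^2$. Then an $r$-epoch algorithm outputs the last node of the path with probability at most $4r/R+1/100$.

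*Proof.* Write $\|\xi\|_\lambda=\lambda^{-1}\ln\mathbb Ee^{\lambda\xi}$. For a sum of at most $K$ terms, Hölder's inequality gives
$$\Big\|\sum_j\xi_j\Big\|_\lambda\le\sum_j\|\xi_j\|_{K\lambda}. \tag{2}$$
Let $\Gamma_1,\Gamma_2,\dots$ be independent, with $\Pr(\Gamma_j>g)=(n/N)^g$ for integers $g\ge0$. Put
$$p_t(j)=\Pr(\Gamma_1+\dots+\Gamma_t\ge j),\qquad\lambda_t=\eta K^{-t-1}.$$
Note that $p_t(j)=1$ for $j\le0$.

We prove a stronger claim by induction on $t\le r$. Take any number $Q$ of independent trees, with depths $1\le R_a\le R$. Let sample $i$ contain the links with owner $i$ in all the trees. Run any $Q$ algorithms, each with $t$ epochs, separately on these samples. Let $X_a$ indicate that algorithm $a$ outputs the end of the path in tree $a$. The claim is
$$\Big\|\sum_{a=1}^Q\big(X_a-p_t(R_a)-(t+1)\eta\big)\Big\|_{\lambda_t}\le0. \tag{3}$$
The lemma follows by taking $Q=1$ and applying Jensen's inequality, since $p_r(R)\le4r/R$ by Markov's inequality.

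For $t=0$, the outputs are fixed. The $X_a$ are then independent with means at most $1/q$, so $\|\sum_aX_a\|_{\lambda_0}\le2Q/q\le\eta Q$.

Now let $t\ge1$ and $\lambda=\lambda_{t-1}=K\lambda_t$. For an $n$-set $V\subset[N]$, let $G_a(V)$ be the position of the first link on path $a$ whose owner is outside $V$. Set $G_a(V)=R_a+1$ if there is none. Let $V_a$ be the set opened by algorithm $a$ in its first epoch, and write $G_a=G_a(V_a)$.

*Step 1: adaptive choices within an epoch.* For $|W|\le n$, define
$$\Psi_a(W)=\mathbb E\big[p_{t-1}(R_a-G_a(V))\ \big|\ \text{the samples in }W\big],$$
where $V\supseteq W$ is any $n$-set. The unopened samples are exchangeable, so the choice of $V$ does not matter. Moreover,
$$\Psi_a(\emptyset)=p_t(R_a),\qquad\Psi_a(V_a)=p_{t-1}(R_a-G_a).$$

For $|W|<n$ and $i\notin W$, let $\zeta_{W,i}$ be the sum of $\Psi_a(W\cup\{i\})-\Psi_a(W)$ over the algorithms that first open the set $W$ and then open $i$. The samples in $W$ determine which algorithms these are. Given those samples, the summands depend on different trees. They are therefore independent, have mean zero and lie in $[-1,1]$. Hoeffding's lemma gives
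$$\|\zeta_{W,i}\|_\lambda\le\lambda Q/2\le\eta Q/K. \tag{4}$$

*Step 2: removing the first epoch.* For each $n$-set $V$, let $A_V=\{a:V_a=V,\ G_a<R_a\}$ and
$$\xi_V=\sum_{a\in A_V}\big(X_a-p_{t-1}(R_a-G_a)-t\eta\big).$$
For $a\in A_V$, let $v_a$ be the node carrying link number $G_a$ of path $a$. Let $m_a$ be the state of algorithm $a$ after its first epoch. The *record* $(A_V,(v_a,m_a)_{a\in A_V})$ is determined by the samples in $V$. It has at most $e^{QB}$ possible values.

Condition on the samples in $V$ and on all entries except those at the nodes $v_a$. These remaining entries are independent and uniform on $([N]\setminus V)\times[q]$. Draw $k$ independent copies of this collection. This gives $k$ data sets with the same record, and corresponding values $\xi_V^1,\dots,\xi_V^k$. By Jensen's inequality,
$$\big(\mathbb Ee^{\lambda\xi_V}\big)^k\le\mathbb E\,e^{\lambda\sum_\beta\xi_V^\beta}. \tag{5}$$

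Split the right side according to the record, and fix one value of it. On that event, the term indexed by $(a,\beta)$ can be evaluated by starting algorithm $a$ in state $m_a$ and running its last $t-1$ epochs on data set $\beta$. Success means finding the end of the path from $v_a$.

This description does not refer to the first epoch. We may therefore drop the event, which can only increase the expectation. All entries outside the nodes $v_a$ are then independent and uniform.

Call $(a,\beta)$ a *duplicate* if copy $\beta$ of the link at $v_a$ leads to the same child as an earlier copy. Let $J$ be the number of duplicates. The other pairs lead to disjoint subtrees, of depths $R_a-G_a\geq1$.

Condition on all copies and on all entries outside these subtrees, and build these values into the algorithms. What remains is an instance of (3) with $t-1$ epochs and one algorithm for each nonduplicate pair. Each duplicate contributes at most $1$ to $\sum_\beta\xi_V^\beta$. By induction, the conditional expectation of the exponential is at most $e^{\lambda J}$.

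Given the earlier copies, each pair is a duplicate with probability at most $k/q$. Hence $\mathbb Ee^{\lambda J}\le\exp(2\lambda Qk^2/q)$. Summing over records in (5) gives
$$\|\xi_V\|_\lambda\le Q\Big(\frac{B}{\lambda k}+\frac{2k}{q}\Big)\le\frac{\eta Q}{K}. \tag{6}$$

*Step 3: combining the bounds.* If $G_a\ge R_a$, then $X_a\le p_{t-1}(R_a-G_a)=1$. The increments of $\Psi_a$ telescope, so the sum in (3) is at most
$$\sum_V\xi_V+\sum_{W,i}\zeta_{W,i}-\eta Q.$$
The two sums have at most $K$ terms in total. Inequalities (2), (4) and (6) now prove (3). ∎

### 2. Encoding the tree in convex losses

Use a tree of depth $2R$, with path $v_0,\dots,v_{2R}$. Split $\mathbb R^d$ into orthogonal blocks, one for each depth. Give every node $v$ a unit vector $u_v$ in its block, such that distinct nodes satisfy
$$|\langle u_v,u_{v'}\rangle|\le\tau:=\theta(1-\theta)/12.$$
Normalized random sign vectors show that $d=O(R^2\tau^{-2}\log q)$ suffices. Fix these vectors once and for all.

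Put $\alpha=\sqrt{1-\theta}$ and $\beta_j=N\alpha\sum_{l=j+1}^{2R}\theta^l$. Equation (1) implies $\theta/(1-\theta)^2=(\kappa-1)/(4N)$, and therefore
$$\frac{\beta_j}{\kappa-1}\le\frac{\alpha\theta^j(1-\theta)}4. \tag{7}$$
For a link $e$ from a node $v$ of depth $j$ to a node $v'$, define
$$g_e=\beta_j(u_v-u_{v'}),\qquad c_e=\beta_j\alpha\theta^j(1-\theta)/4.$$
For a sample $x$, that is, a list of links, set
$$h_x(z)=\sum_{e\in x}\max\{0,\langle g_e,z\rangle-c_e\},\qquad f_x(w)=\min_z\Big\{h_x(z)+\frac{\kappa-1}2\|w-z\|^2\Big\},$$
$$\ell(w,x)=f_x(w)+\tfrac12\|w\|^2-(\alpha+\beta_0/N)\langle u_{v_0},w\rangle .$$
The Moreau envelope $f_x$ is convex, nonnegative and $(\kappa-1)$-smooth, and it vanishes at $0$. Thus (A1) holds. Since $\alpha+\beta_0/N\le\alpha/(1-\theta)\le\kappa$, so does (A3).

**Lemma 2.** The minimizer of $\mathcal L$ is $w^*=\sum_{j=0}^{2R}\alpha\theta^ju_{v_j}$, and (A2) holds.

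*Proof.* Let $g_x$ be the sum of $g_e$ over the path links in $x$, and put $z=w^*-g_x/(\kappa-1)$. We show that $g_x\in\partial h_x(z)$, which implies $\nabla f_x(w^*)=g_x$.

Let $e\in x$ be a path link starting at depth $j$. The vectors of distinct path links have nonpositive inner products, so $\langle g_e,g_x\rangle\le2\beta_j^2$. By (7),
$$\langle g_e,z\rangle\ge\beta_j\alpha\theta^j(1-\theta)-\frac{2\beta_j^2}{\kappa-1}\ge2c_e.$$

If $e$ is not a path link, neither of its endpoints is on the path. By (7), block $j$ of $z$ is a multiple of $u_{v_j}$ with norm at most $\frac32\alpha\theta^{j-1}$. Hence
$$\langle g_e,z\rangle\le3\tau\beta_j\alpha\theta^{j-1}=c_e.$$
These two inequalities prove the subgradient claim.

Every path link has exactly one owner. For $j\ge1$, block $j$ of $\nabla\mathcal L(w^*)$ is therefore
$$\big((\beta_j-\beta_{j-1})/N+\alpha\theta^j\big)u_{v_j}=0.$$
Block $0$ vanishes by the choice of the linear term. Finally, $\mathcal L(0)=0$ and $\mathcal L(w^*)\ge-\alpha^2/(1-\theta)=-1$. ∎

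### 3. The lower bound

Let $M$ be the worst-case number of transmitted samples. Packets carry at most $b$ samples, so $T\ge(1+n_o/b)M$. It suffices to prove $M\ge cN\Lambda$. Set
$$R=\Big\lfloor\frac{\ln(1/\epsilon)}{8\ln(1/\theta)}\Big\rfloor .$$

Suppose first that $R<100$, so that $\Lambda=O(1)$. Give one uniformly chosen sample the loss $\frac12\|w\|^2\pm Nw_1$, with a uniform sign. Give all other samples the loss $\frac12\|w\|^2$. An $\epsilon$-accurate output reveals the sign. With $M\le N/4$ transmissions, the sign is found with probability at most $5/8$. Thus $M>N/4$.

Now suppose that $R\ge100$, and use the losses constructed above. For small enough $\epsilon_0$, we have $R(1-\theta)\ge1/2$ and $\theta^{4R}\ge\sqrt\epsilon$. A successful output satisfies $\|\hat w-w^*\|^2\le2\epsilon$.

At each depth $j\in\{R+1,\dots,2R\}$, choose the node maximizing $\langle\hat w,u_v\rangle$. This node is $v_j$ unless the error in that block is at least $\alpha\theta^{2R}/4$. The number of such exceptional depths is at most
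$$\frac{32\epsilon}{(1-\theta)\theta^{4R}}\le64R\sqrt\epsilon<R/2.$$
A majority vote among the depth-$R$ ancestors of the chosen nodes therefore recovers $v_R$.

Let $r=\lfloor R/100\rfloor$, and suppose that $M\le r\lfloor N/4\rfloor$. By averaging, fix the protocol's randomness and all entries at depths $R$ and above, keeping a success probability of at least $2/3$. Here "above" means larger depth, so the first $R$ links remain random.

Cut the run into $r$ epochs of at most $\lfloor N/4\rfloor$ transmissions. An epoch is simulated by opening the samples in its initial buffer and then those transmitted during it. These are at most $b+\lfloor N/4\rfloor\le n$ samples, and we pad to exactly $n$.

Between epochs, it is enough to keep the working memory, the block index, the sets of buffered and pending indices, and the decoded node if the run has ended. This takes
$$S'=S+O(N+R\log q)$$
bits. The condition of Lemma 1 can therefore be met with $\log q=O(NR+\log(S+2))$. The lemma bounds the success probability by $1/20$, a contradiction.

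Hence $M>r\lfloor N/4\rfloor\ge cN\Lambda$. Since $R\le\sqrt\kappa\ln(1/\epsilon)$ and $1/\tau=O(N+\sqrt\kappa)$, the required dimension is at most $P\ln(S+2)$. This proves part (a).

### 4. The upper bound

We use two known results, both valid under (A1).

- Katyusha [19] reduces the expected optimality gap by a factor $\epsilon$ using $O((N+\sqrt{N\kappa})\ln(1/\epsilon))$ sample accesses. For $\kappa\ge N/100$, this is $O(N\Lambda)$.
- One stage of SVRG [20], with step size $\gamma<1/(4\kappa)$ and $N$ inner steps, uses $2N$ accesses. It multiplies the expected gap by at most
$$\frac1{\gamma(1-2\kappa\gamma)N}+\frac{2\kappa\gamma}{1-2\kappa\gamma}.$$
For $\kappa<N/100$, the choice $\gamma=(N\kappa)^{-1/2}$ makes this factor at most $4\sqrt{\kappa/N}$. Thus $O(\Lambda)$ stages suffice, as also observed in [5].

Run the appropriate method until the expected gap is at most $\epsilon/10$, and apply Markov's inequality. Its access sequence can be drawn in advance and grouped into packets of $b$ requests.

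Each method stores $O(1)$ vectors, and each step is a Lipschitz map of these vectors with constant polynomial in $N$ and $\kappa$. By (A3), keeping $O(N\Lambda\ln(dN\kappa/\epsilon))$ bits per coordinate makes the total rounding error negligible. This proves part (b). ∎

## Appendix B: Proof of Theorem 2

We may request samples one at a time, at a cost of $O(d)$ extra bits for pending requests. Let $D=d+1$. Define a law $P_i$ on binary $N\times D$ matrices as follows. Choose a uniform $i$-dimensional subspace $V\subset\mathbb F_2^D$, and draw the rows independently and uniformly from $V^\perp$.

**Lemma 3.** There is an absolute constant $C_0$ with the following property for large $D$. Let $D\le N\le D+3\sqrt D$, and let $p\ge2$ be an integer with $2^{C_0p}\le D^2/S\le D$. If a test uses $S$ bits and at most $p^2D$ adaptive row requests, its acceptance probabilities under $P_0$ and $P_1$ differ by at most $2^{-\sqrt D}$.

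*Proof.* We may assume that the test is deterministic. Write $A(i)$ for its acceptance probability under $P_i$.

*Step 1: cells.* Cut time into $r=2^{O(p)}$ segments of at most $h=\lceil D2^{-C_1p}\rceil$ requests, where $C_1$ is a large constant. A *cell* consists of the inputs with a given request sequence and given states at the segment boundaries. There are at most $2^{rS}N^{p^2D}$ cells. The indicator of a cell is a product over segments, and each factor depends only on the rows requested in that segment.

Fix a cell. At least $D/2$ rows are requested at most $2p^2$ times. Among them, choose $p$ disjoint sets of size at least $D/(4p)$.

Color the segments independently and uniformly with $p$ colors. From set $g$, keep the rows that no segment of color $g$ requests. Each row is kept with probability at least $(1-1/p)^{2p^2}\ge16^{-p}$. By the Efron–Stein inequality, the number kept from each set has variance at most $rh^2\le2p^2Dh$.

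For large enough $C_1$, Chebyshev's inequality gives a coloring that keeps at least
$$m=\lfloor D16^{-p}/(8p)\rfloor$$
rows in every set. Select a group of $m$ such rows from each set. The indicator of the cell is then $\prod_{g=1}^p\phi_g$, where $\phi_g\in\{0,1\}$ does not depend on group $g$.

*Step 2: a difference operator.* Put $H=\lfloor m/(100\cdot4^p)\rfloor$. For large $C_0$, we have $H\ge D^{0.9}$. Let $E$ be the shift $(Ea)(i)=a(i+1)$, and define
$$\Delta=\prod_{u=0}^{H-1}(1-2^{-u}E).$$
This operator annihilates polynomials in $2^i$ of degree less than $H$. For the cell probability $a(i)$ under $P_i$, we claim that
$$|\Delta a(i)|\le2^{-mH/2^{p+1}}\qquad(0\le i\le2H). \tag{8}$$

To study $a(i),\dots,a(i+H)$, condition on a uniform $i$-dimensional subspace $V^0\subset V$. Identify $(V^0)^\perp$ with $\mathbb F_2^n$, where $n=D-i$. Expand the cell indicator $f$ in the characters $\chi_Y(X)=(-1)^{\langle Y,X\rangle}$.

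If $Y$ has rank $u$, the mean of $\chi_Y$ when $\dim V=i+j$ is
$$\prod_{l<u}\frac{2^j-2^l}{2^n-2^l}.$$
Ranks below $H$ are annihilated by $\Delta$. Ranks above $H$ contribute zero for $j\le H$. Rank $H$ contributes only at $j=H$. It follows that
$$|\Delta a(i)|\le2^{-H(n-H)}\max_{V^0}|\mathbb Ef\psi|,\qquad\psi=\sum_{\operatorname{rank}Y=H}\chi_Y, \tag{9}$$
where the expectation is uniform.

Apply Cauchy–Schwarz once for each group, as in [17], to obtain
$$|\mathbb Ef\psi|^{2^p}\le\mathbb E\prod_{\omega\in\{0,1\}^p}\psi(X^\omega).$$
Here $\omega_g$ selects one of two independent copies of group $g$, and all other rows are shared.

The right side counts tuples $(Y^\omega)$ of rank-$H$ matrices satisfying two conditions. First, $\sum_\omega Y^\omega=0$. Second, on the rows of group $g$, the partial sum over $\omega_g=0$ also vanishes.

Fix the row spaces $U^\omega$. Let $u$ be the dimension of their sum, and put $\rho=2^pH$. The space
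$$Z=\Big\{(z^\omega)\in\bigoplus_\omega U^\omega:\sum_\omega z^\omega=0\Big\}$$
has dimension $\rho-u$. Let $\pi_g$ set to zero the components with $\omega_g=1$. Let $e_g$ be the codimension in $Z$ of $\{z\in Z:\pi_gz\in Z\}$. Choosing the matrices row by row gives at most $2^{N(\rho-u)-m\sum_ge_g}$ tuples.

If any tuple exists, then $\sum_ge_g\ge H$. Indeed, successively require that
$$\pi_1z,\quad\pi_2\pi_1z,\quad\dots,\quad\pi_p\cdots\pi_1z$$
belong to $Z$. These requirements have total codimension at most $\sum_ge_g$, and they force the component $z^{(0,\dots,0)}$ to vanish. But the rows of an existing tuple show that this component maps $Z$ onto an $H$-dimensional space.

For each $u$, there are at most $2^{nu+\rho^2}$ choices of row spaces. Since $n\le N$, the total count is at most $(\rho+1)2^{\rho^2+N\rho-mH}$. Substituting in (9) gives
$$\log_2|\Delta a(i)|\le H\big(N-n+(2^p+1)H+1-m/2^p\big).$$
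We have $N-n\le3\sqrt D+2H\le3H$, so (8) follows from the choice of $H$.

*Step 3: interpolation.* Sum (8) over the accepting cells. Since $mH/2^{p+1}=D^22^{-O(p)}$, a large enough $C_0$ gives
$$|\Delta A(i)|\le2^{-D}\qquad(0\le i\le2H).$$
Let $F$ be the polynomial of degree less than $H$ with $F(2^i)=A(i)$ for $2H\le i<3H$. The power series $\prod_{u<H}(1-2^{-u}z)^{-1}$ has nonnegative coefficients smaller than $4$. Solving the recurrence downward therefore gives
$$|A(i)-F(2^i)|\le8H2^{-D}\qquad(i=0,1).$$

Let $L_0,\dots,L_{H-1}$ be the Lagrange polynomials of the interpolation nodes. Their product formula gives
$$\sum_\nu|L_\nu(1)|\le\sum_\nu\prod_{\mu\ne\nu}|1-2^{\nu-\mu}|^{-1}<9,\qquad1-4\cdot2^{-2H}\le\frac{L_\nu(2)}{L_\nu(1)}\le1.$$
Since $0\le A\le1$, we get $|F(2)-F(1)|\le36\cdot2^{-2H}$. The lemma follows. ∎

We now turn a protocol for either task into a test. Each test uses $O(S)$ bits and at most a constant factor more requests, plus ten test rows. Lemma 3, with $p$ a small constant multiple of $\log(d^2/S)$, then proves the theorem.

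*Part (a).* Read each row as a sample $(a,y)$, padding with unused rows if necessary. Run the learner and check its estimate on ten fresh rows. Under $P_0$, the test accepts with probability $2^{-10}$.

Under $P_1$, the nonzero vector of $V$ has the form $(w,1)$ with probability at least $1/2$, and in that case $w$ is uniform. The test therefore accepts with probability at least $1/200$.

*Part (b).* Write the first $d$ rows as $(A',y)$, and regard their entries as integers. Simulate the least-squares data set $(A'+4dI,\,y)$. Its design matrix has singular values in $[3d,5d]$.

The prediction at a binary point is a fraction with denominator at most $(5d)^d$, so the stated accuracy determines it exactly. A constant number of repetitions computes the predictions at ten fresh rows $(a_0,y_0)$ with joint probability at least $0.9$. Accept if every reduced fraction has an odd denominator and a numerator congruent to $y_0$ modulo $2$.

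Under $P_0$, the test accepts with probability at most $2^{-10}$. Under $P_1$, with probability at least $0.14$, the hidden vector has the form $(w,1)$ and $A'$ is invertible modulo $2$. In that case each exact prediction reduces modulo $2$ to $\langle a_0,w\rangle=y_0$. The test thus accepts with probability at least $0.12$. ∎
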